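# The Step Size Threshold of the Inexact Golden Ratio Primal-Dual Algorithm Is $2+\Theta\big((\phi-1)/\phi^{7/5}\big)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The golden ratio primal-dual algorithm solves convex-concave saddle point problems with bilinear coupling. It depends on a convex combination parameter $\phi>1$ and on a normalized step size product $\gamma$, which equals $\tau\sigma\|A\|^2$ in the absence of preconditioning. Liu, Fang and Qiu studied an inexact version with $\phi$ below the golden ratio. We treat the same algorithm for every $\phi>1$. For finite-dimensional problems with a saddle point, and for summable errors, we prove convergence of the whole sequence and an $O(1/N)$ ergodic rate whenever $\gamma<2+(\phi-1)/\phi^{7/5}$. Conversely, whenever $\gamma>2+24(\phi-1)/\phi^{7/5}$, the exact algorithm diverges geometrically on some strongly convex-strongly concave problem. The excess of the step size threshold over $2$ is thus determined within an absolute constant factor for all $\phi>1$. In particular, it has order $\phi^{-2/5}$ as $\phi\to\infty$.

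**Keywords:** Convex Optimization, Inexact Primal-Dual Algorithm, Golden Ratio, Step Size Threshold, Zames–Falb Multiplier.

## 1. Introduction

Let $X$ and $Y$ be Euclidean spaces, let $f$ and $g$ be proper closed convex functions on them, and let $A:X\to Y$ be linear. We consider

$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y). \tag{1}$$

Constraint sets are absorbed into $f$ and $g$. The saddle points $(\bar x,\bar y)$ of (1) are the solutions of the KKT system

$$0\in\partial f(\bar x)+A^*\bar y,\qquad 0\in\partial g(\bar y)-A\bar x.$$

Each saddle point defines two nonnegative convex functions

$$P(x)=f(x)-f(\bar x)+\langle x-\bar x,A^*\bar y\rangle,\qquad D(y)=g(y)-g(\bar y)-\langle y-\bar y,A\bar x\rangle,$$

and the gap $G(x,y)=L(x,\bar y)-L(\bar x,y)=P(x)+D(y)$.

The primal-dual algorithm of Chambolle and Pock (2011) solves (1) by combining proximal steps with an extrapolation. Chang and Yang (2021) replaced the extrapolation by the convex combination of Malitsky (2020). This gives the golden ratio primal-dual algorithm (GRPDA)

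$$\begin{cases}z^{k+1}=\frac{\phi-1}{\phi}x^k+\frac1\phi z^k,\\ x^{k+1}=\operatorname{Prox}_{\tau f}(z^{k+1}-\tau A^*y^k),\\ y^{k+1}=\operatorname{Prox}_{\sigma g}(y^k+\sigma Ax^{k+1}).\end{cases}\tag{2}$$

They proved convergence for $1<\phi\le(1+\sqrt5)/2$ and $\gamma:=\tau\sigma\|A\|^2<\phi$. Chang and Yang (2022) relaxed this to

$$1<\phi<1+\sqrt3,\qquad \gamma<\frac{\phi(2+2\phi-\phi^2)}{1+\phi}.$$

This is the widest published range that we know for (2) with general $f$ and $g$, and its bound on $\gamma$ is always below $2$. The interval $(1,1+\sqrt3)$ also appears in the step size rules of Soe et al. (2025). Chang et al. (2025) allow larger steps for a different iteration, which has additional extrapolation and relaxation. For Malitsky's method for variational inequalities, Soe et al. (2026) showed that the sharp parameter range is $1<\phi<3$.

Inexact proximal steps in primal-dual methods were analyzed by Rasch and Chambolle (2020) and Jiang et al. (2021). Liu et al. (2025) introduced an inexact GRPDA with absolute error criteria and matrix norms (Ia-GRPDA); Fang et al. (2024) give a linesearch version. For $\phi$ below the golden ratio and summable tolerances, Theorems 3.1 and 3.2 of Liu et al. (2025) state that the iterates are bounded, that their limit points are saddle points, and that the ergodic gap is $O(1/N)$. Those statements leave the restriction on the step sizes implicit.

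In this paper we remove the upper bound on $\phi$ and determine how large the steps can be. Let $\gamma^*(\phi)$ be the supremum of the numbers $\bar\gamma$ such that Ia-GRPDA converges whenever $\gamma<\bar\gamma$, for all problems (1) with a saddle point, all initial points and all summable tolerances. We prove

$$2+\frac{\phi-1}{\phi^{7/5}}\ \le\ \gamma^*(\phi)\ \le\ 2+24\,\frac{\phi-1}{\phi^{7/5}}\qquad\text{for every }\phi>1. \tag{3}$$

Below the lower bound we also obtain the $O(1/N)$ ergodic rate. At the golden ratio, the lower bound exceeds $2.3$, compared with $1.618\ldots$ in the conditions above. One-dimensional quadratic problems give the obstruction $\gamma^*(\phi)\le4\phi/(1+\phi)$, which tends to $4$. By (3), the true threshold tends to $2$, at the rate $\phi^{-2/5}$.

The convergence proof combines subgradient inequalities between iterates at arbitrary distances in time. This is the multiplier method of Zames and Falb (1968) and Willems and Brockett (1968), which Lessard et al. (2016) brought to optimization. We also use an energy that extends the one for alternating gradient descent-ascent, the formal limit $\phi=\infty$ (Bailey et al., 2020; Nan et al., 2026). The divergent examples are built from rotations, in the spirit of Goujaud et al. (2023) and of the duality bounds of Zhang et al. (2022). The exponent $2/5$ comes from a matching pair of constructions, Lemmas 2.3 and 2.4.

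## 2. Preliminaries

Throughout, $a=1/\phi\in(0,1)$, $t_\pm=\max\{\pm t,0\}$ and $\|x\|_S^2=\langle x,Sx\rangle$. For $j\in\mathbb Z$ put

$$\nu_j=j+\tfrac12,\qquad \chi_j=\sqrt2\sin(\nu_j\pi/2).$$

Thus $\chi_0=\chi_1=1$ and $\chi_{j+2}=-\chi_j$.

**Assumption 2.1** Problem (1) has a saddle point.

**Definition 2.1** For $\kappa\in\{1,\frac32\}$ let

$$\Gamma_\kappa(\phi)=\inf_{0<p\le1}\ \frac{2(1+p)}{1+2ap+a^2}\left(1+ap+\frac{a(1-p^2)^{(\kappa+1)/2}}{\sqrt2\,p^{\kappa}}\right), \tag{4}$$

and let $\Gamma(\phi)=\max\{\Gamma_1(\phi),\Gamma_{3/2}(\phi)\}$.

Convergence will be proved for $\gamma<\Gamma(\phi)$. The first lemma relates this condition to (3).

**Lemma 2.1** For every $\phi>1$,

$$2+\frac{\phi-1}{\phi^{7/5}}=2+(1-a)a^{2/5}\ \le\ \Gamma(\phi)\ \le\ \frac4{1+a}.$$

*Proof.* The upper bound is the value at $p=1$. For the lower bound, write the expression in (4) as $2+\Delta$, where

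$$\Delta=\frac{2\,[(1-a)p+a(p^2+h_\kappa-a)]}{1+2ap+a^2},\qquad h_\kappa=\frac{(1+p)(1-p^2)^{(\kappa+1)/2}}{\sqrt2\,p^\kappa}.$$

Suppose $a\ge\frac12$ and take $\kappa=1$. Then $h_1\ge1-p^2$, so

$$\Delta\ge\frac{2(1-a)(p+a)}{1+2ap+a^2}\ge\frac{2a(1-a)}{1+a^2}\ge(1-a)a^{2/5}.$$

The last step holds because $2a^{3/5}-1-a^2$ is concave and is nonnegative at $a=\frac12$ and $a=1$.

Suppose $a\le\frac12$ and take $\kappa=\frac32$. The denominator of $\Delta$ is at most $p+\frac54$. If $p\ge\frac45$, then $p^2>a$ and

$$\Delta\ge\tfrac{32}{41}(1-a)\ge2^{-2/5}(1-a)\ge(1-a)a^{2/5}.$$

Now let $p\le\frac45$. Since $(1-p^2)^{1/4}\ge1/\sqrt2$ and $(1+p)p^{-3/2}\ge2$, we have $p^2+h_{3/2}\ge1$. Hence $p^2+h_{3/2}-a\ge(1-a)h_{3/2}$. The function $(1+p)(1-p^2)^{5/4}$ is log-concave and exceeds $\frac12$ at $p=0$ and $p=\frac45$, so $h_{3/2}\ge\frac13p^{-3/2}$. Minimizing over $p>0$ gives

$$\Delta\ge\tfrac{40}{41}(1-a)\left(p+\tfrac a3p^{-3/2}\right)\ge\tfrac{40}{41}\cdot\tfrac53\,(1-a)(a/2)^{2/5}\ge(1-a)a^{2/5}.\qquad\square$$

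Both halves of (3) rest on the signs of the integrals

$$I_\kappa(\nu)=\int_0^{\pi/2}\cos^\kappa t\,\cos\nu t\,dt.$$

**Lemma 2.2**

(i) For $\kappa\in\{1,\frac32\}$, the numbers $b_j=(-1)^j\chi_jI_\kappa(\nu_j)$, $j\ge0$, are absolutely summable, and $b_j\le0$ for $j\ge1$.

(ii) We have $\chi_jI_{1/2}(\nu_j)\ge0$ for all $j\ge0$, and $I_{1/2}(\frac12)\ge1$.

*Proof.* The derivative of $\cos^{\kappa+1}t\,\sin(\nu+1)t$ has integral zero over $[0,\pi/2]$. This gives

$$(\kappa+\nu+2)\,I_\kappa(\nu+2)=(\kappa-\nu)\,I_\kappa(\nu).$$

Clearly $I_\kappa(\pm\frac12)>0$, and the choice $\nu=-\frac12$ shows that $I_\kappa(\frac32)>0$. In both (i) and (ii), the term with index $j+2$ is the term with index $j$ multiplied by

$$\frac{\nu_j-\kappa}{\nu_j+\kappa+2}.$$

In (i) we have $b_0>0$ and $b_1<0$. The factor is negative for $j=0$, so $b_2<0$. For $j\ge1$ it lies in $[0,(\nu_j-1)/(\nu_j+3)]$. This proves the signs, and also $(\nu_{j+2}^2-1)|b_{j+2}|\le(\nu_j^2-1)|b_j|$ for $j\ge1$. Hence $b_j=O(j^{-2})$.

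In (ii) the first two terms are positive and every factor is nonnegative. Finally, $\cos(t/2)\ge\sqrt{\cos t}$ gives $I_{1/2}(\frac12)\ge1$. $\square$

**Lemma 2.3** For $\kappa\in\{1,\frac32\}$ there is a real sequence $\mu^0\in\ell^1(\mathbb Z)$ with $\mu_j^0\le0$ for $j\ne0$ and

$$\sum_{j\in\mathbb Z}\mu_j^0e^{i\nu_j\omega}=\frac{\sin^\kappa\omega}{\sqrt2}+i\,(-\cos\omega)_+^\kappa,\qquad0\le\omega\le\pi.$$

*Proof.* The functions $\sin\nu_j\omega$, $j\ge0$, form an orthogonal basis of $L^2(0,\pi)$. By the substitution $\omega=\pi-t$, the coefficients of $(-\cos\omega)^\kappa_+$ in this basis are $\frac2\pi(-1)^jI_\kappa(\nu_j)=\frac2\pi\chi_jb_j$. So the uniformly convergent series

$$J_0(\omega)=\frac2\pi\sum_{j\ge0}\chi_jb_j\sin\nu_j\omega$$

equals $(-\cos\omega)_+^\kappa$ on $[0,\pi]$. It is odd and symmetric about $\pi$. Hence it vanishes on $[-\frac\pi2,\frac\pi2]$ and equals $(-\cos\omega)^\kappa$ on $[\frac\pi2,\frac{3\pi}2]$.

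For $j\ge0$ set

$$(\mu^0_j,\mu^0_{-j-1})=\begin{cases}(\frac2\pi b_j,\,0)&\text{if }\chi_j=1,\\(0,\,\frac2\pi b_j)&\text{if }\chi_j=-1.\end{cases}$$

Lemma 2.2(i) gives summability and the required signs. Since $\nu_{-j-1}=-\nu_j$, the imaginary part of the sum in the statement is $J_0(\omega)$. For $0\le\omega\le\pi$, its real part is

$$\frac2\pi\sum_{j\ge0}b_j\cos\nu_j\omega=\frac{J_0(\frac\pi2+\omega)+J_0(\frac\pi2-\omega)}{\sqrt2}=\frac{\sin^\kappa\omega}{\sqrt2}.\qquad\square$$

The last lemma is used only in Section 4.

**Lemma 2.4** Let $0<\delta\le\frac12$. There is a signed measure $\vartheta$ on $[0,\frac\pi2+\delta]$ with total variation at most $9\delta^{-3/2}$, whose negative part is supported in $[\frac\pi2-\delta,\frac\pi2]$, such that the numbers $F_j=\int\sin(\nu_j\omega)\,d\vartheta(\omega)$ satisfy

$$F_0\ge(F_j)_++0.96\qquad\text{for all }j\in\mathbb Z\setminus\{0\}.$$

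*Proof.* Let $h(\omega)=\sin\omega/(2\sqrt{\cos\omega})$ for $|\omega|<\frac\pi2$, and let $h=0$ elsewhere. This function is odd and $\int_0^\infty h=1$. Integration by parts gives $\int_0^\infty h(\omega)\sin\nu\omega\,d\omega=\nu I_{1/2}(\nu)$.

The probability density $w(t)=(\delta-|t|)_+/\delta^2$ has Fourier transform $\hat w(\nu)=2(1-\cos\delta\nu)/(\delta\nu)^2\ge0$. Define

$$h_\delta(\omega)=h(\omega+\delta)-2h(\omega)+h(\omega-\delta),\qquad \psi=\delta^{-2}h_\delta+\tfrac94\,w*h.$$

Then $\psi$ is odd, it vanishes for $\omega>\frac\pi2+\delta$, and

$$\Lambda(\nu):=\int_0^\infty\psi(\omega)\sin\nu\omega\,d\omega=\left(\tfrac94-\nu^2\right)\hat w(\nu)\,\nu I_{1/2}(\nu).$$

By Lemma 2.2(ii),

$$\Lambda(\nu_0)\ge\hat w(\tfrac12)\ge\cos\tfrac14>0.96,\qquad\chi_j\Lambda(\nu_j)\le0\quad(j\ge1). \tag{5}$$

We next estimate $\psi$ on $[0,\infty)$. On $(-\frac\pi2,\frac\pi2)$ the derivative $h'=(1+\cos^2\omega)/(4\cos^{3/2}\omega)$ increases with $|\omega|$. Therefore $h_\delta\ge0$ on $[0,\frac\pi2-\delta)$. Also $h_\delta\ge0$ on $(\frac\pi2,\infty)$, and $h_\delta\ge-2h$ on the interval in between. The negative part of $h_\delta$ thus has integral at most $2\sqrt{\sin\delta}\le2\sqrt\delta$. Since $\int_0^\infty h_\delta=-2\int_0^\delta h\le0$, we obtain $\int_0^\infty|h_\delta|\le4\sqrt\delta$.

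Moreover,

$$(w*h)(\omega)=\int_0^\infty h(t)\,[w(\omega-t)-w(\omega+t)]\,dt$$

is nonnegative for $\omega\ge0$ and has integral at most $1$ over $[0,\infty)$. Consequently

$$\int_0^\infty|\psi|\le4\delta^{-3/2}+\tfrac94\le5\delta^{-3/2}.$$

Let $\vartheta$ be $\psi(\omega)\,d\omega$ on $[0,\infty)$ plus an atom of mass $4\delta^{-3/2}$ at $\frac\pi2$. The claims about its support and variation follow from the estimates above. Furthermore,

$$\chi_jF_j=2\sqrt2\,\delta^{-3/2}+\chi_j\Lambda(\nu_j).$$

By (5) and $|\Lambda|\le5\delta^{-3/2}$, we have $F_0\ge2\sqrt2\,\delta^{-3/2}+0.96$ and $|F_j|\le2\sqrt2\,\delta^{-3/2}$ for $j\ge1$. The identity $F_{-j-1}=-F_j$ covers the negative indices. $\square$

## 3. Algorithm and convergence properties

We first state the algorithm, and then prove convergence and the ergodic rate.

### 3.1. Inexact GRPDA with absolute error criteria

**Algorithm 1** (Ia-GRPDA with arbitrary $\phi>1$)

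**Step 1.** Choose $\phi>1$, $\tau,\sigma>0$, symmetric positive definite $S$ and $T$, tolerances $\epsilon_k,\varsigma_k\ge0$, and points $x^0=z^0\in X$, $y^0\in Y$. Set $k=0$.

**Step 2.** Set $z^{k+1}=\frac{\phi-1}\phi x^k+\frac1\phi z^k$. Find $x^{k+1}$ and $d_1^k$ with

$$d_1^k\in\partial f(x^{k+1})+A^*y^k+\tfrac1\tau S(x^{k+1}-z^{k+1}),\qquad\|d_1^k\|\le\epsilon_{k+1}.$$

**Step 3.** Find $y^{k+1}$ and $d_2^k$ with

$$d_2^k\in\partial g(y^{k+1})-Ax^{k+1}+\tfrac1\sigma T(y^{k+1}-y^k),\qquad\|d_2^k\|\le\varsigma_{k+1}.$$

Increase $k$ by one and return to Step 2.

This is the method of Liu et al. (2025), with $\sigma=\beta\tau$, written through the optimality conditions of its proximal subproblems. Their tests divide the tolerances by $\max\{\beta_1,\|x^{k+1}\|\}$ and $\max\{\beta_2,\|y^{k+1}\|\}$, with constants $\beta_1,\beta_2>0$. They therefore imply the tests above with tolerances $\epsilon_k/\beta_1$ and $\varsigma_k/\beta_2$.

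The normalized step size product is

$$\gamma=\|K\|^2,\qquad K=\sqrt{\tau\sigma}\;T^{-1/2}AS^{-1/2}.$$

For $S=I$ and $T=I$ it equals $\tau\sigma\|A\|^2$. If in addition the tolerances are zero, Algorithm 1 is (2).

### 3.2. Convergence properties

Given $\mu\in\ell^1(\mathbb Z)$, write $(\mathcal Mx)_k=\sum_j\mu_jx_{k+j}$ for any bounded scalar or vector sequence $x$. Lemma 3.1 treats the linear part of the iteration, and Lemma 3.2 treats the subgradients.

**Lemma 3.1** Let $\phi>1$ and $\gamma=\|K\|^2<\Gamma(\phi)$. There are $\eta>0$ and a real sequence $\mu\in\ell^1(\mathbb Z)$, depending only on $\phi$ and $\gamma$, such that

$$\mu_j\le0\ \ (j\ne0),\qquad\mu_{-1}\le-\eta,\qquad\sum_j\mu_j=2\eta, \tag{6}$$

and such that the following holds. For all $x\in\ell^1(\mathbb Z;X)$ and $y\in\ell^1(\mathbb Z;Y)$, with $r_k=\sum_{l\ge0}a^l(x_{k-l}-x_{k-l-1})$,

$$\sum_{k\in\mathbb Z}\Big[\langle r_k+K^*y_{k-1},(\mathcal Mx)_k\rangle+\langle y_k-y_{k-1}-Kx_k,(\mathcal My)_k\rangle\Big]\ge a\eta\sum_{k\in\mathbb Z}\|r_k\|^2. \tag{7}$$

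*Proof.* Choose $\kappa$ with $\gamma<\Gamma_\kappa(\phi)$, and take $\mu^0$ from Lemma 2.3. Setting $\omega=0$ there shows that $\sum_j\mu_j^0=0$. Let $\mu=\mu^0+\eta\mu^1$, where the nonzero entries of $\mu^1$ are

$$\mu^1_0=9,\qquad\mu_1^1=-5,\qquad\mu^1_{-1}=\mu^1_{-3}=-1.$$

Then (6) holds for every $\eta>0$. Put $\theta=\omega/2$. On $[0,\pi]$ we have $\sum_j\mu_je^{i\nu_j\omega}=U+iJ$, where

$$U=\frac{\sin^\kappa\omega}{\sqrt2}+2\eta\cos\theta\,(9-8\cos^4\theta),\qquad J=(-\cos\omega)_+^\kappa+16\eta\sin^5\theta\ge0.$$

Let $\hat x(\omega)=\sum_kx_ke^{-ik\omega}$ and $W=1-2a\cos\omega+a^2$. Then

$$\widehat{\mathcal Mx}=e^{-i\theta}(U+iJ)\hat x,\qquad\hat r=\frac{2i\sin\theta\,e^{-i\theta}}{1-ae^{-i\omega}}\,\hat x,\qquad\|\hat r\|^2=\frac{4\sin^2\theta}{W}\|\hat x\|^2.$$

Take complex inner products to be linear in the first argument. By Parseval's identity, the left side of (7) is $\frac1\pi\int_0^\pi Q\,d\omega$, where

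$$Q=\frac{2\sin\theta}W\big[J(1-a\cos\omega)+aU\sin\omega\big]\|\hat x\|^2+2J\sin\theta\,\|\hat y\|^2+\operatorname{Re}\big[-2iJe^{-i\theta}\langle\hat y,K\hat x\rangle\big].$$

Since $J\ge0$, the last two terms sum to at least $-\gamma J\|\hat x\|^2/(2\sin\theta)$. Thus $Q\ge Z\|\hat r\|^2$ on $(0,\pi]$, with

$$Z=aU\cos\theta+\frac J{2\sin\theta}\left(1-a\cos\omega-\frac{\gamma W}{4\sin^2\theta}\right).$$

This expression is linear in $(U,J)$, so $Z=Z_0+\eta Z_1$ with $Z_0$ and $Z_1$ independent of $\eta$.

On $(0,\frac\pi2]$ we have $Z_0=a\sin^\kappa\omega\cos\theta/\sqrt2>0$. On $(\frac\pi2,\pi]$, put $p=-\cos\omega$. Then

$$Z_0=\frac{p^\kappa}{2\sin\theta}\left(1+ap+\frac{a(1-p^2)^{(\kappa+1)/2}}{\sqrt2\,p^\kappa}-\frac{\gamma(1+2ap+a^2)}{2(1+p)}\right)>0,$$

because $\gamma<\Gamma_\kappa(\phi)$. So $Z_0$ is continuous and positive on $(0,\pi]$.

The function

$$Z_1=2a\cos^2\theta\,(9-8\cos^4\theta)+8(1-a\cos\omega)\sin^4\theta-2\gamma W\sin^2\theta$$

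is continuous on $[0,\pi]$, and $Z_1(0)=2a$. Choose $\omega_1\in(0,\pi)$ with $Z_1\ge a$ on $[0,\omega_1]$. Then $Z\ge a\eta$ on $(0,\omega_1]$ for every $\eta>0$. On $[\omega_1,\pi]$ the function $Z_0$ has a positive minimum, so $Z\ge a\eta$ holds there too once $\eta$ is small enough. Parseval's identity now gives (7). $\square$

The operator $\mathcal M$ involves future iterates, which are not yet known to be bounded. We therefore stop the trajectory at time $N$ and continue it artificially.

**Lemma 3.2** Let $\mu$ satisfy (6). Let $\Phi\ge0$ be a closed convex function with $\Phi(0)=0$. Suppose that $u_k\in\partial\Phi(x_k)$ for $1\le k\le N$, and put $x_k=0$ for $k\le0$. Then there is an absolutely summable sequence $(\tilde x_k)_{k\in\mathbb Z}$ such that

$$\tilde x_k=x_k\ \ (k\le N),\qquad(\mathcal M\tilde x)_k=0\ \ (k>N),\qquad\sup_k\|\tilde x_k\|\le\max_{k\le N}\|x_k\|,$$

and

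$$\sum_{k=1}^N\langle u_k,(\mathcal M\tilde x)_k\rangle\ge\eta\sum_{k=1}^N\big(\langle u_k,x_k\rangle+\langle u_k,x_{k-1}\rangle_-\big).$$

*Proof.* Consider the map on $\ell^1$ that sends $w$ to the sequence with entries

$$x_k\quad(k\le N),\qquad\sum_{j\ne0}\frac{|\mu_j|}{\mu_0}w_{k+j}\quad(k>N).$$

The weights sum to $1-2\eta/\mu_0<1$, so the map is a contraction. Let $\tilde x$ be its fixed point. Let $(p_k)$ be the fixed point of the corresponding scalar map with data $\Phi(x_k)$.

Iterate the two maps simultaneously from zero. Each iteration preserves the bound by $\max_{k\le N}\|x_k\|$. By convexity and $\Phi(0)=0$, it also preserves the property that the value of $\Phi$ at each vector entry is at most the corresponding scalar entry. Passing to the limit by lower semicontinuity, we obtain the three stated properties of $\tilde x$, together with

$$0\le\Phi(\tilde x_k)\le p_k\qquad(k\in\mathbb Z).$$

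Let $1\le k\le N$. The subgradient inequality gives $\langle u_k,x_k\rangle\ge p_k\ge0$ and

$$\langle u_k,x_k-\tilde x_{k+j}\rangle-(p_k-p_{k+j})\ge0\qquad(j\ne0).$$

For $j=-1$ the left side equals $(\langle u_k,x_k\rangle-p_k)+p_{k-1}-\langle u_k,x_{k-1}\rangle$, so it is at least $\langle u_k,x_{k-1}\rangle_-$. Multiply these inequalities by $|\mu_j|$ and sum over $j\neq0$. By (6),

$$\langle u_k,(\mathcal M\tilde x)_k\rangle\ge2\eta\big(\langle u_k,x_k\rangle-p_k\big)+(\mathcal Mp)_k+\eta\langle u_k,x_{k-1}\rangle_-. \tag{8}$$

Finally, $(\mathcal Mp)_k\le0$ for $k\le0$ and $(\mathcal Mp)_k=0$ for $k>N$. Hence

$$\sum_{k=1}^N(\mathcal Mp)_k\ge\sum_{k\in\mathbb Z}(\mathcal Mp)_k=2\eta\sum_{k\in\mathbb Z}p_k\ge2\eta\sum_{k=1}^Np_k.$$

Summing (8) over $k$ completes the proof. $\square$

We now normalize Algorithm 1. Fix a saddle point $(\bar x,\bar y)$, and for $k\ge1$ put

$$x_k=\tau^{-1/2}S^{1/2}(x^k-\bar x),\qquad y_k=\sigma^{-1/2}T^{1/2}(y^k-\bar y).$$

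Let $\xi$ and $\xi'$ be the images of $x^0$ and $y^0$ under the same maps. We regard $P$ and $D$ as functions of the new variables, so that $P,D\ge0$ and $P(0)=D(0)=0$. Up to an additive constant, $L$ becomes $P(x)+\langle Kx,y\rangle-D(y)$.

Set $x_k=z_k=0$ and $y_k=0$ for $k\le0$, and define

$$z_{k+1}=(1-a)x_k+az_k,\qquad r_k=x_k-z_k.$$

Then

$$z_{k+1}-z_k=(1-a)r_k,\qquad x_k=z_{k+1}+ar_k,\qquad r_k=ar_{k-1}+x_k-x_{k-1}. \tag{9}$$

For $k\ge1$ the image of $z^k$ is $z_k+a^{k-1}\xi$. Steps 2 and 3 therefore read

$$\begin{aligned}u_k&:=e_k-r_k-K^*y_{k-1}\in\partial P(x_k),\\ v_k&:=e_k'-(y_k-y_{k-1})+Kx_k\in\partial D(y_k),\end{aligned}\qquad k\ge1, \tag{10}$$

where the initial point has been absorbed into the errors

$$e_k=\sqrt\tau S^{-1/2}d_1^{k-1}+a^{k-1}\xi-\mathbf 1_{\{k=1\}}K^*\xi',\qquad e_k'=\sqrt\sigma T^{-1/2}d_2^{k-1}+\mathbf 1_{\{k=1\}}\xi'.$$

If $\gamma<\Gamma(\phi)$, then $\|K\|<2$. So $\sum_{k=1}^N(\|e_k\|+\|e'_k\|)$ is at most

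$$\mathcal E_N:=\frac\phi{\phi-1}\frac{\|x^0-\bar x\|_S}{\sqrt\tau}+\frac{3\|y^0-\bar y\|_T}{\sqrt\sigma}+\sum_{k=0}^{N-1}\Big(\sqrt\tau\|d_1^k\|_{S^{-1}}+\sqrt\sigma\|d_2^k\|_{T^{-1}}\Big).$$

We also use the quantities

$$\alpha_k=\langle u_k,x_k\rangle+\langle v_k,y_k\rangle\ge0,\qquad B_k=\langle u_k,x_{k-1}\rangle_-+\langle v_k,y_{k-1}\rangle_-,$$

$$R_N=\max_{k\le N}\max\{\|x_k\|,\|y_k\|\},\qquad E_k=\frac{\|z_{k+1}\|^2}{1-a}+\frac a2\|r_k\|^2+\|y_k\|^2-\langle Kx_k,y_k\rangle.$$

**Lemma 3.3** Suppose that Assumption 2.1 holds, $\phi>1$ and $\gamma<\Gamma(\phi)$. Then $c_*=1-\frac12\sqrt{\gamma(1+a)}$ is positive, and for $k\ge1$,

$$\frac{c_*}2\big(\|x_k\|^2+\|y_k\|^2\big)\le E_k\le E_{k-1}+B_k+2R_k\big(\|e_k\|+\|e'_k\|\big). \tag{11}$$

Moreover, with $C_1=4(1+\mu_0/\eta)/c_*$ and $C_2=2\mu_0C_1/\eta$, for every $N\ge1$,

$$R_N\le C_1\mathcal E_N,\qquad\sum_{k=1}^N\big(\alpha_k+B_k+a\|r_k\|^2\big)\le C_2\mathcal E_N^2. \tag{12}$$

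*Proof.* Lemma 2.1 gives $c_*>0$. Let $V_k$ be the sum of the first two terms of $E_k$. By (9) and the Cauchy–Schwarz inequality, $\|x_k\|^2\le(1+a)V_k$. Hence

$$|\langle Kx_k,y_k\rangle|\le(1-c_*)(V_k+\|y_k\|^2),$$

and the first inequality in (11) follows.

Next, (9) gives

$$\langle r_k,x_k+x_{k-1}\rangle=\langle r_k,2z_k+r_k+ar_{k-1}\rangle=V_k-V_{k-1}+\tfrac a2\|r_k+r_{k-1}\|^2.$$

Together with (10), this yields

$$E_k-E_{k-1}+\tfrac a2\|r_k+r_{k-1}\|^2=\langle e_k-u_k,x_k+x_{k-1}\rangle+\langle e_k'-v_k,y_k+y_{k-1}\rangle.$$

Since $\alpha_k\ge0$, the second inequality in (11) follows.

To prove (12), apply Lemma 3.2 to $P$ and to $D$, and insert the resulting sequences $\tilde x,\tilde y$ into (7). By (9), the sequence $r$ that Lemma 3.1 associates with $\tilde x$ agrees with the present one for $k\le N$. In (7), the first arguments of the inner products vanish for $k\le0$, and the second arguments vanish for $k>N$. By (10), what remains is

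$$\sum_{k=1}^N\Big[\langle e_k-u_k,(\mathcal M\tilde x)_k\rangle+\langle e'_k-v_k,(\mathcal M\tilde y)_k\rangle\Big]\ge a\eta\sum_{k=1}^N\|r_k\|^2.$$

The vectors $(\mathcal M\tilde x)_k$ and $(\mathcal M\tilde y)_k$ have norm at most $2\mu_0R_N$. Lemma 3.2 therefore gives

$$\sum_{k=1}^N\big(\alpha_k+B_k+a\|r_k\|^2\big)\le\frac{2\mu_0}\eta R_N\mathcal E_N. \tag{13}$$

Sum the second inequality in (11), starting from $E_0=0$, and use (13). We obtain

$$\frac{c_*}2R_N^2\le\max_{1\le k\le N}E_k\le\left(\frac{2\mu_0}\eta+2\right)R_N\mathcal E_N.$$

Thus $R_N\le C_1\mathcal E_N$. Substituting this into (13) proves (12). $\square$

**Theorem 3.1** Suppose that Assumption 2.1 holds and $\sum_k(\epsilon_k+\varsigma_k)<\infty$. Let $\phi>1$ and $\gamma<\Gamma(\phi)$; in particular, $\gamma<2+(\phi-1)/\phi^{7/5}$ suffices. Then the sequence $(x^k,y^k)$ generated by Algorithm 1 converges to a saddle point of (1).

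*Proof.* The numbers $\mathcal E_N$ are bounded. By (12), the sequences $x_k,y_k,z_k$ are bounded, and $\sum_k(B_k+\|r_k\|^2)<\infty$.

We first show that $y_k-y_{k-1}\to0$. By (10),

$$-B_{k+1}\le\langle v_k,y_k\rangle+\langle u_{k+1},x_k\rangle=\langle e_k',y_k\rangle+\langle e_{k+1},x_k\rangle-\langle y_k-y_{k-1},y_k\rangle-\langle r_{k+1},x_k\rangle.$$

The last two inner products satisfy

$$2\langle y_k-y_{k-1},y_k\rangle=\|y_k\|^2-\|y_{k-1}\|^2+\|y_k-y_{k-1}\|^2,$$

$$2\langle r_{k+1},x_k\rangle=\frac{\|z_{k+2}\|^2-\|z_{k+1}\|^2}{1-a}-(1-a)\|r_{k+1}\|^2+2a\langle r_{k+1},r_k\rangle.$$

After substitution, every term other than $\|y_k-y_{k-1}\|^2$ is either absolutely summable or telescopes with bounded partial sums. Hence $\sum_k\|y_k-y_{k-1}\|^2<\infty$.

It follows that

$$u_k+K^*y_k=e_k-r_k+K^*(y_k-y_{k-1}),\qquad v_k-Kx_k=e_k'-(y_k-y_{k-1}) \tag{14}$$

both tend to zero. The graphs of $\partial P$ and $\partial D$ are closed, so every limit point of $(x^k,y^k)$ satisfies the KKT system.

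Take one such limit point as the reference saddle point $(\bar x,\bar y)$. By (11) and (12), the corresponding $E_k$ is nonnegative and has summable positive increments, so it converges. Along a subsequence $(x_k,y_k)\to0$. Since $r_k\to0$ and $z_{k+1}=x_k-ar_k$, the limit of $E_k$ is zero. The first inequality in (11) now gives $(x_k,y_k)\to0$. $\square$

**Theorem 3.2** Suppose that Assumption 2.1 holds, $\phi>1$ and $\gamma<\Gamma(\phi)$. Let the tolerances be arbitrary, and put

$$X^N=\frac1N\sum_{k=1}^Nx^k,\qquad Y^N=\frac1N\sum_{k=1}^Ny^k.$$

There is a constant $C$, depending only on $\phi$ and $\gamma$, such that for all $N\ge1$ and $(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$,

$$L(X^N,y)-L(x,Y^N)\le\frac{C\,\mathcal E_N}N\left(\mathcal E_N+\frac{\|x-\bar x\|_S}{\sqrt\tau}+\frac{\|y-\bar y\|_T}{\sqrt\sigma}\right).$$

In particular, $G(X^N,Y^N)\le C\mathcal E_N^2/N$, which is $O(1/N)$ for summable tolerances.

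*Proof.* Let $x',y'$ be the images of $x,y$ in the normalized variables. By the subgradient inequality,

$$\begin{aligned}L(x^k,y)-L(x,y^k)&=P(x_k)-P(x')+D(y_k)-D(y')+\langle Kx_k,y'\rangle-\langle Kx',y_k\rangle\\&\le\alpha_k-\langle u_k+K^*y_k,x'\rangle-\langle v_k-Kx_k,y'\rangle.\end{aligned}$$

The identities (9) and (14) hold for arbitrary errors and give

$$\sum_{k=1}^N(u_k+K^*y_k)=\sum_{k=1}^Ne_k-\frac{z_{N+1}}{1-a}+K^*y_N,\qquad\sum_{k=1}^N(v_k-Kx_k)=\sum_{k=1}^Ne'_k-y_N.$$

Since $\|z_{N+1}\|\le R_N$, both sums have norm at most $C_3\mathcal E_N$, where $C_3=1+C_1\big(2+\frac1{1-a}\big)$. Also $\sum_{k=1}^N\alpha_k\le C_2\mathcal E_N^2$. Averaging over $k$ and applying Jensen's inequality proves the claim with $C=\max\{C_2,C_3\}$. $\square$

## 4. Divergent examples

We now test the step size condition against worst-case problems, which we construct analytically.

**Theorem 4.1** Let $\phi>1$ and

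$$\gamma>\min\left\{\frac{4\phi}{1+\phi},\ 2+23\,\phi^{-2/5}\right\}.$$

There is a finite-dimensional problem (1) with $\|A\|^2=\gamma$, with finite-valued strongly convex $f$ and $g$, and with saddle point $(0,0)$, that has the following property. For some initial point, the exact iteration (2) with $\tau=\sigma=1$ produces iterates whose norm grows geometrically, and $G(X^N,Y^N)\to\infty$.

*Proof.* Put

$$H_1(q)=\frac{q-1}{q-a},\qquad H_2(q)=\frac{q-1}q.$$

For $|q|\ge1$, $\zeta\ne0$ and $s\ge0$, consider the scalar sequences $x_k=q^k$, $y_k=\zeta q^k$ and $z_k=(1-H_1(q))q^k$. They satisfy $z_{k+1}=(1-a)x_k+az_k$ and

$$z_k-x_k-sy_{k-1}=\lambda_1x_k,\qquad y_{k-1}-y_k+sx_k=\lambda_2y_k, \tag{15}$$

where

$$\lambda_1=-H_1(q)-\frac{s\zeta}q,\qquad\lambda_2=-H_2(q)+\frac s\zeta.$$

We will use direct sums of such sequences, with $A$ acting on each summand as multiplication by $s$. Suppose that the left sides of (15) are subgradients of $f$ at $x_k$ and of $g$ at $y_k$. Then (2), started from $x^0=z^0=z_1$ and $y^0=y_0$, generates $(x_k,y_k)$ for all $k\ge1$.

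In both cases below we will have $|q|>1$, $f(0)=g(0)=0$ and $f,g\ge\frac t2\|\cdot\|^2$ for some $t>0$. Since $|N^{-1}\sum_{k=1}^Nq^k|\to\infty$, all the assertions then follow.

*Case 1: $\gamma>4/(1+a)$.* Take $X=Y=\mathbb R$, $s=\sqrt\gamma$ and $f=g=\frac t2|\cdot|^2$. For small $t>0$, the function

$$q\mapsto(t+H_1(q))(t+H_2(q))+\gamma/q$$

is negative at $q=-1$ and tends to $(t+1)^2$ as $q\to-\infty$. So it has a root $q<-1$. With $\zeta=s/(t+H_2(q))$ we get $\lambda_1=\lambda_2=t$, as required.

*Case 2: $2+23a^{2/5}<\gamma\le4/(1+a)$.* Write $\gamma=2+4\delta$. Then

$$0<\delta<\tfrac12,\qquad\delta^{5/2}>(23/4)^{5/2}a>79a.$$

*Step 1: a distribution of frequencies.* Let $\vartheta=\vartheta_+-\vartheta_-$ be the measure of Lemma 2.4. On its support, $4\sin^2(\omega/2)\le2+2\delta$, so

$$\sqrt\gamma-2\sin\frac\omega2=\frac{\gamma-4\sin^2(\omega/2)}{\sqrt\gamma+2\sin(\omega/2)}\ge\frac\delta2.$$

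On the support of $\vartheta_-$ we also have $2\sin(\omega/2)\ge1\ge\delta/2$. Define a positive measure $m$ on the pairs $(\omega,s)\in[0,\pi]\times\{0,\sqrt\gamma\}$ by

$$dm=\frac{d\vartheta_+}{\sqrt\gamma-2\sin(\omega/2)}\ \text{ on }\{s=\sqrt\gamma\},\qquad dm=\frac{d\vartheta_-}{2\sin(\omega/2)}\ \text{ on }\{s=0\}.$$

Its total mass is at most $18\delta^{-5/2}$.

For $\rho\ge1$, take $q=\rho e^{i\omega}$, $\zeta=-ie^{i\omega/2}$ and $t=\rho-1$. Set

$$c_j^{(n)}=\int\operatorname{Re}\big[(\lambda_n-t)e^{-ij\omega}\big]\,dm,\qquad n=1,2,\quad j\in\mathbb Z.$$

At $\rho=1$ we have $\lambda_2=ie^{-i\omega/2}(s-2\sin\frac\omega2)$, and therefore $c^{(2)}_j=F_j$. Also at $\rho=1$,

$$|\lambda_1-\lambda_2|=|H_1(q)-H_2(q)|=\frac{a|q-1|}{|q-a|}\le2a.$$

Hence $|c_j^{(1)}-F_j|\le36a\delta^{-5/2}<0.46$ for all $j$. Lemma 2.4 gives $c_0^{(n)}\ge(c_j^{(n)})_++0.04$ for $j\ne0$ and $n=1,2$.

The numbers $c_j^{(n)}$ are continuous in $\rho$, uniformly in $j$. We may therefore fix $\rho>1$ such that

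$$c_0^{(n)}\ge(c_j^{(n)})_++0.02\qquad(j\ne0,\ n=1,2). \tag{16}$$

*Step 2: reduction to finitely many frequencies.* Divide each of the two copies of $[0,\pi]$ into short intervals, and move the mass of each interval to one of its points. As the mesh tends to zero, each $c_j^{(n)}$ converges to its previous value. All these numbers remain bounded, uniformly in $j$ and in the mesh.

For a sufficiently fine mesh we thus obtain a finitely supported measure with

$$c_0^{(n)}>0,\qquad c_j^{(n)}\le\frac{\rho^j+\rho^{-j}}2\,c_0^{(n)}\qquad(j\in\mathbb Z,\ n=1,2). \tag{17}$$

Indeed, once $c_0^{(n)}\ge0.01$, the uniform bound gives (17) for all $j$ outside a fixed finite set. For the remaining $j\ne0$ it follows from (16) and convergence, and for $j=0$ it is an equality.

Let $(\omega_l,s_l)$, $1\le l\le d$, be the atoms of this measure, with masses $m_l>0$. At least one $s_l$ equals $\sqrt\gamma$, because $\vartheta_+\ne0$.

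*Step 3: the convex functions.* Let $X=Y=\mathbb C^d$, regarded as $\mathbb R^{2d}$, and let $A=\operatorname{diag}(s_l)$. Then $\|A\|^2=\gamma$. Let $x_k,y_k,z_k$ be the direct sums of the scalar sequences above, with the $l$-th summand multiplied by $\sqrt{m_l}$. Put $u_k=(\lambda_1-t)x_k$ coordinatewise, and write $c_j=c_j^{(1)}$. Then

$$\langle u_k,x_j\rangle=\rho^{k+j}c_{j-k}\qquad(j,k\in\mathbb Z).$$

As in the construction of Rockafellar (1966), take a supremum of affine functions:

$$f_0(x)=\sup_{k\in\mathbb Z}\left\{\langle u_k,x\rangle-\tfrac12c_0\rho^{2k}\right\}.$$

Since $\|u_k\|=\rho^k\|u_0\|$, we have $f_0(x)\le\|u_0\|^2\|x\|^2/(2c_0)$. Letting $k\to-\infty$ shows that $f_0\ge0$. So $f_0$ is finite and convex, and $f_0(0)=0$. By (17),

$$\langle u_k,x_j\rangle-\tfrac12c_0\rho^{2k}\le\tfrac12c_0\rho^{2j},$$

with equality for $k=j$. Hence $u_j\in\partial f_0(x_j)$.

The function $f=f_0+\frac t2\|\cdot\|^2$ therefore satisfies $\lambda_1x_j\in\partial f(x_j)$ for all $j$. Since $|\zeta|=1$, the same construction with $y_k$, $\lambda_2$ and $c_j^{(2)}$ gives $g$ with $\lambda_2y_j\in\partial g(y_j)$. These are the inclusions required in (15). $\square$

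**Corollary 4.1** The bounds (3) hold for every $\phi>1$. In particular, $\gamma^*(\phi)=2+\Theta(\phi^{-2/5})$ as $\phi\to\infty$.

*Proof.* The lower bound is Theorem 3.1. Theorem 4.1 gives

$$\gamma^*(\phi)-2\le\min\left\{\frac{2(1-a)}{1+a},\ 23a^{2/5}\right\}.$$

If $a\le\frac1{24}$, the second term is at most $24(1-a)a^{2/5}$. If $a>\frac1{24}$, then $24a^{2/5}>2$, so the first term is at most $24(1-a)a^{2/5}$. $\square$

## 5. Conclusion

The inexact golden ratio primal-dual algorithm needs no upper bound on its convex combination parameter. For every $\phi>1$, if a saddle point exists and the errors are summable, it converges with an $O(1/N)$ ergodic rate whenever $\gamma<2+(\phi-1)/\phi^{7/5}$. The term added to $2$ cannot be enlarged by a factor greater than $24$, even with exact subproblems and strongly convex $f$ and $g$.

We have not determined the exact value of $\gamma^*(\phi)$, or whether $\phi^{2/5}(\gamma^*(\phi)-2)$ has a limit as $\phi\to\infty$. The constant in Theorem 3.2 has not been optimized.
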